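# One Landmark Ordering for Every Budget on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark methods compute with the Laplacian pseudo-inverse by grounding a set of nodes. Their cost is governed by the trace of the inverse grounded Laplacian, and no $k$ landmarks can bring this trace below the spectral tail $t(k)=\sum_{i>k}1/\lambda_i$. We prove that every connected undirected graph with positive edge weights and node masses has a single ordering of its nodes whose first $k$ nodes attain $t(k)$ up to an absolute constant factor, for all $k$ at once. The same prefixes have largest hitting time $O(\min_{1\le i<k}t(i)/(k-i))$. When the weights and masses are polynomially bounded, a randomized algorithm finds such an ordering in $\tilde O(m)$ time with high probability. We derive consequences for Wilson's algorithm, for incremental leader selection, and for pivoted Cholesky factorization of inverses of symmetric M-matrices. The constant given by our proof is very large, and the paper is purely theoretical.

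## 1 Introduction

Let $G$ be a connected undirected graph with $n$ nodes, $m$ edges, Laplacian $L$ and transition matrix $P$. Electrical closeness, the Kirchhoff index and Kemeny's constant are all read off from Laplacian pseudo-inverses. Liao et al. [1] estimate them by deleting one *landmark* $v$ from $L$ and sampling with Wilson's algorithm [2]. A sample takes $\mathrm{Tr}((I-P_v)^{-1})$ steps in expectation, and their loop-erased walk estimators also run a walk until it hits $v$. They take $v$ to be a node of highest degree and observe a cost of $O(n)$ on real networks.

On a graph with bottlenecks no single landmark can achieve this, since the cost is always at least Kemeny's constant. The remedy is to ground a set $S$. Give the nodes positive masses $\mu$, let $L_S$ be $L$ without the rows and columns in $S$, and put

$$f_\mu(S)=\sum_u\mu_u(L_S^{-1})_{uu},\qquad H_\mu(S)=\max_u\,(L_S^{-1}\mu)_u .$$

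When $\mu$ is the degree vector, these are the expected cost of Wilson's algorithm rooted at $S$ and the largest expected time to hit $S$. When $\mu=\mathbf 1$, $f_\mu$ is the objective of leader selection [4] and of sensor placement in Gaussian free fields [5], and $n/f_\mu$ is group electrical closeness [6]. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $Lx=\lambda\,\mathrm{diag}(\mu)x$. Every set of $k$ landmarks satisfies

$$f_\mu(S)\ge t_\mu(k):=\sum_{i>k}1/\lambda_i .$$

The right number of landmarks is seldom known in advance, so one wants a ranking that can be cut off anywhere. However, optimal sets of different sizes can be disjoint, and the greedy ranking can be worse than optimal by an unbounded factor. The standard method for nesting solutions of metric $k$-median also fails here, because the resistance to a set can be far smaller than the resistance to its nearest member.

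In this paper, we show that a near-optimal ranking always exists. We build nested sets from large to small. After choosing a set, we move all mass onto it along random walks and choose the next set inside it. Moving the mass can distort the spectrum badly, but we prove that it does not when all hitting times are short. We also prove that a few extra landmarks make all hitting times short. These extra landmarks exceed the budget, by an amount that the convexity of $t_\mu$ absorbs. Our contributions are the following.

**New theoretical results.** For every connected undirected graph with positive weights and masses, there is an ordering whose prefixes $S_k$ all satisfy $f_\mu(S_k)=O(t_\mu(k))$ and $H_\mu(S_k)=O(t_\mu(i)/(k-i))$ for $1\le i<k$. The constant is absolute, though very large. To our knowledge, no ordering was known to be within a constant factor of the optimal trace at every budget, even with unlimited computation.

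**Novel algorithms.** For polynomially bounded weights and masses, we compute the whole ordering in $\tilde O(m)$ time with high probability. The greedy algorithm of [6] takes $\tilde O(km)$ time for the first $k$ nodes and bounds only the decrease of the objective.

**Case studies.** On undirected graphs, the first $k$ landmarks remove the $k$ slowest modes from the cost of Wilson's algorithm, up to a constant factor. For inverses of symmetric nonsingular M-matrices, one Cholesky pivot order is near-optimal in nuclear norm at every rank.

## 2 Preliminaries

The graph $G=(V,E)$ is connected and undirected, with $n\ge2$, weights $w_{uv}>0$ and degrees $d_u$. Write $\mathcal E(x)=x^TLx$. For nonempty $S\subseteq V$, we pad $L_S^{-1}$ with zeros to size $n\times n$. Then $R(u,S)=(L_S^{-1})_{uu}$ is the effective resistance between $u$ and $S$.

**Grounded Laplacians.** Let $Q_S=I-L_S^{-1}L$. The entry $Q_S(u,a)$ is the probability that the random walk from $u$ first enters $S$ at $a$. We use two standard identities. For $\emptyset\ne S\subseteq A$,

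$$L_S^{-1}=L_A^{-1}+L_S^{-1}Q_A^T=L_A^{-1}+Q_AL_S^{-1}Q_A^T,\tag{1}$$

$$(L_S^{-1})_{vu}=\Pr\nolimits_v[\text{the walk visits }u\text{ before entering }S]\cdot R(u,S).\tag{2}$$

The entries of $L_S^{-1}$ are nonnegative and do not increase as $S$ grows. By (2), $(L_S^{-1})_{ab}\le R(a,S)$, so (1) gives

$$R(u,S)\le R(u,A)+\sum_aQ_A(u,a)R(a,S).\tag{3}$$

**Masses and spectral tails.** A *mass* is a nonzero vector $\nu\ge0$. We define $f_\nu$ and $H_\nu$ as in the introduction. By (2), $H_\nu(S)\le f_\nu(S)$.

Put $\|x\|_\nu^2=\sum_u\nu_ux_u^2$. There is a basis $\mathbf 1,x_2,\dots,x_n$ that is orthogonal for both $\mathcal E$ and $\|\cdot\|_\nu^2$, with

$$\mathcal E(x_i)=1,\qquad \|x_i\|_\nu^2=\theta_i(\nu),\qquad \theta_2(\nu)\ge\dots\ge\theta_n(\nu)\ge0 .$$

By the Courant–Fischer theorem, $\theta_i(\nu)$ is the minimum, over subspaces of codimension $i-1$, of the largest ratio $\|x\|_\nu^2/\mathcal E(x)$. In particular, $\theta_i(\nu)=0$ for $i>|\mathrm{supp}\,\nu|$. For a positive mass, $\theta_i=1/\lambda_i$.

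The tail $t_\nu(k)=\sum_{i>k}\theta_i(\nu)$ is convex and nonincreasing on $\{1,\dots,n\}$. Interlacing gives $f_\nu(S)\ge t_\nu(|S|)$.

## 3 New theoretical results

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every connected undirected graph with positive weights and every positive mass $\mu$, the nodes can be ordered so that the sets $S_k$ of the first $k$ nodes satisfy*

$$\text{(a)}\quad f_\mu(S_k)\le C\,t_\mu(k)\qquad(1\le k\le n),$$

$$\text{(b)}\quad H_\mu(S_k)\le C\,\frac{t_\mu(i)}{k-i}\qquad(1\le i<k\le n).$$

This section proves four lemmas, and Section 4 assembles them. We write $\tilde R$ for any estimate with $R\le\tilde R\le2R$, so that the same proofs cover the fast algorithm.

### 3.1 Relating one landmark set to the spectral tail

We first need a subroutine for a single budget. It adapts the filtering used for weighted $k$-center and $k$-median [14, 15] to resistances to sets.

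We use Srinivasan's rounding [16]. Given probabilities $p_a$ with an integer sum, it draws in linear time a set $D$ of exactly that size, with $\Pr[W\subseteq D]\le\prod_{a\in W}p_a$ for every $W$.

> **Algorithm 1: Select.** Input: a mass $\nu$, a budget $k$, and numbers $r_u\ge0$.
>
> 1. Sort $\mathrm{supp}\,\nu$ by nondecreasing $r_u$, and accept its first node $a_1$.
> 2. For each later $u$, let $A_{<u}$ be the set accepted so far and let $\rho_u=R(u,A_{<u})$. Take any $\tilde\rho_u\in[\rho_u/2,\rho_u]$, and accept $u$ if $\tilde\rho_u>16r_u$.
> 3. Let $A$ be the accepted set. If $|A|\le k$, return $O=A$.
> 4. Put $p_{a_1}=0$ and $p_a=8r_a/\tilde\rho_a$ for the other $a\in A$. Fail if $\sum_ap_a<|A|-k$.
> 5. Scale the $p_a$ down to have sum $|A|-k$, draw $D$, and return $O=A\setminus D$.

**Lemma 2.** *Let $\gamma_2,\dots,\gamma_n\in[0,1]$ satisfy $\sum_i(1-\gamma_i)\le k-\frac12$, and suppose that $r_u\ge\sum_i\gamma_ix_i(u)^2$ for all $u$. Then Algorithm 1 does not fail. It returns a nonempty $O\subseteq\mathrm{supp}\,\nu$ with $|O|\le k$ and $\mathbb Ef_\nu(O)\le64\sum_u\nu_ur_u$.*

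*Proof.* Write $h(u,\cdot)=Q_{A_{<u}}(u,\cdot)$. For $a\in A\setminus\{a_1\}$, put

$$y_a=L_{A_{<a}}^{-1}e_a,\qquad z_a=Ly_a=e_a-\sum_bh(a,b)e_b .$$

Then $\mathcal E(y_a)=\rho_a$. If $b$ precedes $a$, then $y_a$ vanishes on the support of $z_b$. So the vectors $y_a/\sqrt{\rho_a}$ are orthonormal for $\mathcal E$.

Let $c_{ai}=(z_a^Tx_i)^2/\rho_a$. Parseval's identity gives $\sum_ic_{ai}=1$, and Bessel's inequality gives $\sum_ac_{ai}\le1$. Hence

$$\sum_a\sum_i\gamma_ic_{ai}\ \ge\ |A|-1-\sum_i(1-\gamma_i)\ \ge\ |A|-k-\tfrac12 .$$

The vector $(\sqrt{\gamma_i}\,x_i(u))_i$ has length at most $\sqrt{r_u}$, and $r_b\le r_a$ for $b\in A_{<a}$. The triangle inequality therefore gives $\sum_i\gamma_ic_{ai}\le4r_a/\rho_a$. If $|A|>k$, it follows that $\sum_ap_a\ge2(|A|-k-\frac12)\ge|A|-k$, so the algorithm does not fail.

We now bound the cost, taking $D=\emptyset$ if the algorithm stops in step 3. Always $a_1\in O$. For $a\in A$, let $\beta_a=R(a,O\cap(A_{<a}\cup\{a\}))$. Then $\beta_{a_1}=0$, and for the other $a$, (3) and monotonicity give

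$$\beta_a\le\mathbb 1[a\in D]\Big(\rho_a+\sum_bh(a,b)\beta_b\Big).$$

Unrolling this bounds $\beta_a$ by a sum over chains $a=b_0,b_1,\dots,b_l$ that move backwards in the sorted order. A chain contributes its weight $\prod_ih(b_{i-1},b_i)$ times $\rho_{b_l}$ if all its nodes lie in $D$, and zero otherwise.

For each $l$, the chains have total weight at most 1. Also $p_b\le\frac12$ and $p_b\rho_b\le16r_b\le16r_a$ for every $b\ne a_1$ on a chain. Thus

$$\mathbb E\beta_a\le\sum_{l\ge0}2^{-l}\cdot16r_a=32r_a .$$

This bounds $\mathbb ER(a,O)$ for accepted nodes. A rejected node $u$ has $\rho_u\le32r_u$, so (3) gives $\mathbb ER(u,O)\le\rho_u+\sum_bh(u,b)\,\mathbb E\beta_b\le64r_u$. ∎

Take $\gamma_i=\mathbb 1[i>k]$ and $r_u=\sum_{i>k}x_i(u)^2$. Then $\sum_u\nu_ur_u=t_\nu(k)$. So, with $C_0=64$, there is a set satisfying

$$\emptyset\ne O\subseteq\mathrm{supp}\,\nu,\qquad|O|\le k,\qquad f_\nu(O)\le C_0\,t_\nu(k).\tag{4}$$

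### 3.2 From a small trace to short hitting times

The roots of a random spanning forest are hit quickly from every node, on average over the forest [17]. Independent sampling turns out to have the same property. By repeating it on the nodes where it fails, we obtain a worst-case bound with no logarithmic loss.

**Lemma 3.** *Let $C_1=288$. For every mass $\nu$, nonempty set $O$ and $\tau>0$, there is a set $A$ with $O\subseteq A\subseteq O\cup\mathrm{supp}\,\nu$ such that*

$$|A\setminus O|\le C_1f_\nu(O)/\tau\qquad\text{and}\qquad H_\nu(A)\le\tau .$$

*Proof.* Put $\omega_u=\nu_u\tilde R(u,O)$ and $U_0=\mathrm{supp}\,\nu\setminus O$.

Consider one round, with a set $U\subseteq U_0$ and a threshold $\eta$. Place each $u\in U$ in a set $Z$ independently, with probability $p_u=\min(1,\omega_u/\eta)$. Let $\psi=L_{O\cup Z}^{-1}(\nu|_U)$. We claim that $\mathbb E\psi(v)\le\eta$ for every node $v$.

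By (2),

$$\psi(v)\le\sum_{u\in U}\omega_u\Pr\nolimits_v[\text{the walk visits }u\text{ before entering }O\cup Z].$$

Fix a trajectory from $v$, stopped on entering $O$. Let $u_1,u_2,\dots$ be the nodes of $U$ on it, in order of first visit. The node $u_l$ contributes only if $u_1,\dots,u_l\notin Z$. Since $\omega_u(1-p_u)\le\eta p_u$, the contribution of the trajectory, averaged over $Z$, is at most

$$\eta\sum_lp_{u_l}\prod_{i<l}(1-p_{u_i})\le\eta .$$

This proves the claim.

Let $U'=\{u\in U:\psi(u)>12\eta\}$. Then $\mathbb E\,\omega(U')\le\omega(U)/12$ and $\mathbb E|Z|\le\omega(U)/\eta$. With probability at least $1/3$, we have both

$$\omega(U')\le\omega(U)/4\qquad\text{and}\qquad|Z|\le3\omega(U)/\eta .$$

Repeat the round until both hold.

Run rounds $i=0,1,\dots$ with $\eta_i=2^{-i}\tau/24$ and $U_{i+1}=U_i'$, until $U_i$ is empty. Let $A=O\cup\bigcup_iZ_i$. Then

$$|A\setminus O|\le6\,\omega(U_0)/\eta_0\le288f_\nu(O)/\tau .$$

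The function $L_{O\cup Z_i}^{-1}(\nu|_{U_i\setminus U_{i+1}})$ is at most $12\eta_i$ on $U_i\setminus U_{i+1}$. By the maximum principle, it is at most $12\eta_i$ everywhere. Replacing $O\cup Z_i$ by $A$ cannot increase it. Summing over $i$ gives $H_\nu(A)\le24\eta_0=\tau$. ∎

### 3.3 Moving the mass onto the landmarks

For a nonempty set $A$, let $\nu'=Q_A^T\nu$. This mass is supported on $A$, is at least $\nu$ there, and has the same total as $\nu$.

**Lemma 4.** *For every nonempty $S\subseteq A$,*

$$f_\nu(S)\le f_\nu(A)+f_{\nu'}(S),\qquad H_\nu(S)\le H_\nu(A)+H_{\nu'}(S).$$

*If $H_\nu(A)\le\tau$, then $\sqrt{\theta_i(\nu')}\le\sqrt{\theta_i(\nu)}+\sqrt{2\tau}$ for every $i\ge2$.*

*Proof.* The first two inequalities follow from (3) and (1).

For the last, fix $x$ and let $y=Q_Ax$ be the harmonic extension of $x|_A$. Then $\mathcal E(x)=\mathcal E(y)+\mathcal E(x-y)$. With squares taken entrywise, put $\xi=Q_A(x^2)-y^2$. We have

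$$\sum_{u,a}\nu_uQ_A(u,a)(x_u-x_a)^2=\|x-y\|_\nu^2+\nu^T\xi .\tag{5}$$

The nonnegative matrix $L_A^{-1}\mathrm{diag}(\nu)$ has row sums at most $\tau$, so its spectral radius is at most $\tau$. Since $x-y$ vanishes on $A$, this gives $\|x-y\|_\nu^2\le\tau\,\mathcal E(x-y)$.

The function $\xi$ also vanishes on $A$. For $u\notin A$, harmonicity of $y$ and of $Q_A(x^2)$ gives

$$(L\xi)_u=\sum_vw_{uv}(y_u-y_v)^2=:\Gamma_u .$$

Hence $\nu^T\xi=\sum_{u\notin A}(L_A^{-1}\nu)_u\Gamma_u\le2\tau\,\mathcal E(y)$. So (5) is at most $2\tau\,\mathcal E(x)$.

Minkowski's inequality for the measure $\nu_uQ_A(u,a)$ now gives

$$\|x\|_{\nu'}\le\|x\|_\nu+\sqrt{2\tau\,\mathcal E(x)}\qquad\text{for every }x .$$

The Courant–Fischer theorem finishes the proof. ∎

### 3.4 Interpolating between two nested sets

**Lemma 5.** *Let $\nu$ have support $A$, let $\emptyset\ne A'\subsetneq A$, and let $N=|A\setminus A'|$ and $F\ge f_\nu(A')$. The nodes of $A\setminus A'$ can be ordered so that, for $0\le d\le N$, the set $S$ formed by $A'$ and the first $d$ of them satisfies*

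$$f_\nu(S)\le4F\,\frac{N-d}{N},\qquad H_\nu(S)\le\frac{8C_1F}{d+1}.$$

*Proof.* Let $I\ge0$ be the largest integer with $2^I-1\le N/2$. Put $O_0=A'$. For $1\le i\le I$, obtain $O_i$ from $O_{i-1}$ by Lemma 3 with $\tau=2C_1F/2^i$. Then

$$|O_i\setminus A'|\le2^i-1\qquad\text{and}\qquad H_\nu(O_i)\le2C_1F/2^i .$$

Both bounds also hold for $i=0$, because $H_\nu\le f_\nu$. List $O_1\setminus O_0,\dots,O_I\setminus O_{I-1}$ in turn. Then list the remaining nodes by nonincreasing $\nu_u\tilde R(u,O_I)$.

Let $i\le I$ be the largest index with $2^i-1\le d$. Then $S\supseteq O_i$ and $2^i\ge(d+1)/4$, which gives the bound on $H_\nu(S)$.

If $d\le N/2$, the bound on $f_\nu(S)$ follows from $f_\nu(S)\le F$. Otherwise $S\supseteq O_I$. The $N-d$ nodes of $A\setminus S$ then have the smallest values of $\nu_u\tilde R(u,O_I)$ in $A\setminus O_I$. That set has at least $N/2$ nodes, and its values sum to at most $2F$. Monotonicity gives $f_\nu(S)\le4F(N-d)/N$. ∎

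**Discussion.** Lemma 4 charges an additive error to each eigenvalue, and only $|A|$ eigenvalues survive the move. Errors from geometrically increasing values of $\tau$ therefore have a bounded sum. A multiplicative loss at each stage would instead compound over the stages.

## 4 Algorithms for landmark ordering

### 4.1 Existing solutions

The usual ranking adds the node that decreases $f_\mu$ the most. Since $f_\mu$ is supermodular, this achieves a constant fraction of the best possible decrease [5, 6, 7]. In [5] the guarantee is phrased as a ratio on the remaining error, but the argument cited there controls only the decrease.

The two guarantees differ. Take a path with unit weights and masses $M,1,M$. The greedy ranking starts at the middle node and has cost $M$ at $k=2$, while the two endpoints have cost $1/2$. Splitting each endpoint into $M$ very tightly joined nodes gives the same behavior with unit masses.

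For metric $k$-median, orderings that are within a constant factor at every $k$ are known [12, 13]. The nesting step of [13] moves a small solution inside a larger one, at a cost comparable to the sum of their costs. This step is false for $f_\mu$. Take a star with unit weights, a center of mass 1, and $N$ leaves of tiny mass $\varepsilon$. The set of all leaves costs $1/N$ and the center costs $N\varepsilon$, but every single leaf costs at least 1.

### 4.2 A nested selection algorithm

**Algorithm details.** The input includes a convex function $\varphi$ on $\{1,\dots,n\}$ with $\varphi\ge t_\mu$ and $\varphi(n)=0$. For Theorem 1 we take $\varphi=t_\mu$. Put $C_2=12C_0C_1$ and $B=20C_2$.

Starting from $k_0=n$, define a sequence of budgets as follows. While $k_j\ge2$:

- let $\ell_j$ be the affine function that agrees with $\varphi$ at $k_j-1$ and $k_j$, and let $-s_j$ be its slope;
- let $k_{j+1}$ be the least $k\ge1$ with $\varphi(k)\le B\ell_j(k)$;
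- put $b_{j+1}=B\ell_j(k_{j+1})$.

Since $k_j-1$ qualifies, the sequence decreases strictly and ends at some $k_J=1$. Put $b_0=0$. Geometrically separated tangents of this kind are familiar from buy-at-bulk network design [18].

> **Algorithm 2: Order.** Input: $G$, $\mu$ and $\varphi$.
>
> 1. Set $A_0=V$ and $\nu_0=\mu$.
> 2. For $j=1,\dots,J$:
>    - Choose $O$ as in (4), for the mass $\nu_{j-1}$ and the budget $k_j$.
>    - If $j=J$, set $A_J=O$.
>    - Otherwise, enlarge $O$ to $A_j$ by Lemma 3 with mass $\nu_{j-1}$ and $\tau=C_2s_j$, and set $\nu_j=Q_{A_j}^T\nu_{j-1}$.
> 3. Output the single node of $A_J$. Then, for $j=J-1,\dots,0$, output $A_j\setminus A_{j+1}$ in the order of Lemma 5, with mass $\nu_j$ and $F=3C_0b_{j+1}$.

By induction, $\mathrm{supp}\,\nu_j=A_j$, so the sets are nested.

**Algorithm analysis.** The following lemma, applied with $\varphi=t_\mu$, proves Theorem 1.

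**Lemma 6.** *The output of Algorithm 2 satisfies (a) and (b) with $\varphi$ in place of $t_\mu$, and with a constant that depends only on $C_0$ and $C_1$.*

*Proof.* **Step 1: the stages are separated.** By convexity, $s_j>0$ and $\ell_j\le\varphi$ on $\{1,\dots,n\}$. For $1\le j<J$, the choice of $k_j$ gives

$$\varphi(k_j)\le B\ell_{j-1}(k_j)=b_j,\qquad\varphi(k_j-1)>B\ell_{j-1}(k_j-1)=b_j+Bs_{j-1}.$$

Also $\ell_j(k_{j+1})\ge\ell_j(k_j-1)=\varphi(k_j-1)$. It follows that

$$s_j\ge Bs_{j-1},\qquad b_{j+1}\ge Bb_j,\qquad s_j(k_j-k_{j+1})\le\ell_j(k_{j+1})=b_{j+1}/B.\tag{6}$$

**Step 2: each stage is cheap and barely exceeds its budget.** We show by induction that

$$f_{\nu_{j-1}}(A_j)\le3C_0b_j\quad(1\le j\le J),\qquad|A_j|\le k_j+\frac{b_j}{4s_j}\quad(1\le j<J).\tag{7}$$

By (4), Lemma 3 and the value of $C_2$, both bounds follow from $t_{\nu_{j-1}}(k_j)\le3b_j$. For $j=1$, this holds because $t_\mu(k_1)\le\varphi(k_1)\le b_1$.

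Suppose that (7) holds for some $j<J$. Lemma 4 and (6) give

$$\sqrt{\theta_i(\nu_j)}\le\sqrt{\theta_i(\mu)}+\sum_{l=1}^j\sqrt{2C_2s_l}\le\sqrt{\theta_i(\mu)}+2\sqrt{2C_2s_j}.$$

So $\theta_i(\nu_j)\le2\theta_i(\mu)+16C_2s_j$. Moreover $\theta_i(\nu_j)=0$ for $i>|A_j|$. Using (6) and (7),

$$t_{\nu_j}(k_{j+1})\le2b_{j+1}+16C_2\Big(\frac{b_j}4+s_j(k_j-k_{j+1})\Big)\le2b_{j+1}+\frac{20C_2}{B}\,b_{j+1}=3b_{j+1}.$$

This completes the induction. For $0\le j<J$ and nonempty $S\subseteq A_j$, iterating Lemma 4 and summing geometric series gives

$$f_\mu(S)\le6C_0b_j+f_{\nu_j}(S),\qquad H_\mu(S)\le2C_2s_j+H_{\nu_j}(S).\tag{8}$$

**Step 3: consecutive sets lie below a common line.** For $0\le j<J$, put $\Lambda_j=\ell_j+B\ell_{j-1}$, where $\ell_{-1}=0$. Then $\Lambda_j\le(B+1)\varphi$ on $\{1,\dots,n\}$. By (6), $\Lambda_j$ decreases at a rate between $s_j$ and $2s_j$. We claim that

$$\Lambda_j(|A_j|)\ge\frac{b_j}2,\qquad\Lambda_j(|A_{j+1}|)\ge\frac{b_{j+1}}{2B}.\tag{9}$$

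The first bound is trivial for $j=0$. For $j\ge1$, it follows from $\Lambda_j(k_j)\ge b_j$ and (7).

For the second, note that $\Lambda_j(k_{j+1})\ge\ell_j(k_{j+1})=b_{j+1}/B$. If $j+1=J$, then $|A_{j+1}|=k_{j+1}$. Otherwise, passing from $k_{j+1}$ to $|A_{j+1}|$ loses at most $2s_jb_{j+1}/(4s_{j+1})\le b_{j+1}/(2B)$.

**Step 4: the trace bound.** Fix $k$. Choose $j$ such that $|A_{j+1}|\le k\le|A_j|$ and $N=|A_j|-|A_{j+1}|\ge1$, and put $d=k-|A_{j+1}|$. Since $\Lambda_j$ is affine and decreasing, (9) gives

$$\Lambda_j(k)\ge\frac{b_j}{2}\qquad\text{and}\qquad\Lambda_j(k)\ge\frac{N-d}{N}\cdot\frac{b_{j+1}}{2B}.$$

By (8) and Lemma 5,

$$f_\mu(S_k)\le6C_0b_j+12C_0b_{j+1}\frac{N-d}N\le(12+24B)\,C_0\,\Lambda_j(k)=O(\varphi(k)).$$

**Step 5: the hitting time bound.** Let $1\le i<k$, and suppose first that $k-i\le2d$. By (8) and Lemma 5,

$$H_\mu(S_k)\le2C_2\Big(s_j+\frac{b_{j+1}}{d+1}\Big).$$

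Since $\Lambda_j(k)\ge0$, we have $s_j(k-i)\le\Lambda_j(i)$. Since $\Lambda_j$ is affine and decreasing, (9) also gives

$$\Lambda_j(i)\ge\min\Big(1,\frac{k-i}d\Big)\frac{b_{j+1}}{2B}\ge\frac{k-i}{d+1}\cdot\frac{b_{j+1}}{4B}.$$

So $(k-i)H_\mu(S_k)\le2C_2(1+4B)\Lambda_j(i)=O(\varphi(i))$.

Now suppose that $k-i>2d$. Then $i<|A_{j+1}|$, so $j+1<J$, and $k-i\le2(|A_{j+1}|-i)$. By (8), $H_\mu(S_k)\le H_\mu(A_{j+1})\le2C_2s_{j+1}$. Since $\Lambda_{j+1}(|A_{j+1}|)\ge0$,

$$(k-i)H_\mu(S_k)\le4C_2s_{j+1}(|A_{j+1}|-i)\le4C_2\Lambda_{j+1}(i)=O(\varphi(i)).\qquad∎$$

### 4.3 A nearly linear time implementation

**Theorem 7.** *Fix $c$. If all edge weights and masses of a connected undirected graph lie in $[n^{-c},n^c]$, then an ordering as in Theorem 1, with a larger absolute constant, can be computed in $\tilde O(m)$ time with high probability.*

We use three published tools, each of which succeeds with high probability.

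- A linear system in a Laplacian, or in a symmetric diagonally dominant M-matrix, can be solved to inverse polynomial error in $\tilde O(m)$ time [19].
- A Johnson–Lindenstrauss projection and $O(\log n)$ solves give $\tilde R(u,S)$ for all $u$ [20]. They therefore give $f_\nu(S)$ within a factor of 2.
- For a terminal set $T$, one can find in $\tilde O(m+n\epsilon^{-2})$ time a Laplacian on $T$ with $\tilde O(|T|\epsilon^{-2})$ edges that approximates the Schur complement spectrally within $e^{\pm\epsilon}$ [21].

*Proof.* Every mass $\nu$ that occurs has the same total as $\mu$ and is at least $\mu$ on its support. Hence its nonzero $\theta_i$ lie between an inverse polynomial and a polynomial in $n$. Indeed, $\theta_2(\nu)\le f_\nu(\{v\})$ for any $v$, and $\theta_i(\nu)\ge\min_u\mu_u/(2\max_ud_u)$ for $2\le i\le|\mathrm{supp}\,\nu|$. We first achieve (4) in $\tilde O(m)$ time with a larger $C_0$. We may assume that $k<|\mathrm{supp}\,\nu|$, since otherwise $O=\mathrm{supp}\,\nu$ works.

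**Computing the numbers $r_u$.** Let $M=\mathrm{diag}(\nu)$ and $\mathcal S=(\tau L+M)^{-1}M$. Then $\mathcal S\mathbf 1=\mathbf 1$ and $\mathcal Sx_i=\frac{\theta_i}{\tau+\theta_i}x_i$.

Choose $q=O(\log n)$ so that $ne^{-q/9}\theta_2<\theta_{k+1}/2$. Define the polynomial $g(s)=\Pr[\mathrm{Bin}(q,s)<q/2]$, and put $\gamma_i=g\big(\frac{\theta_i}{\tau+\theta_i}\big)^2$. Since $g(1)=0$,

$$X:=\sum_{i\ge2}\gamma_ix_ix_i^T=g(\mathcal S)L^\dagger g(\mathcal S)^T .$$

Write $L=\nabla^T\nabla$, where $\nabla$ is the weighted incidence matrix. Then $X_{uu}$ is the squared length of row $u$ of $g(\mathcal S)L^\dagger\nabla^T$. A random projection and $O(q\log n)$ solves give $r_u\in[X_{uu},2X_{uu}]$ for all $u$.

The weights $\gamma_i$ have three properties.

1. By Markov's inequality, $1-\gamma_i\le4\theta_i/\tau$.
2. By Hoeffding's inequality, $\gamma_i\le e^{-q/9}$ whenever $\theta_i\ge2\tau$.
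3. Multiplying $\tau$ by $1+1/q$ multiplies $\gamma_i$ by at most $e^2$. This follows from $\sqrt{\gamma_i}=(1+z)^{-q}\sum_{l<q/2}\binom qlz^l$, where $z=\theta_i/\tau$.

Let $\tau$ range over a geometric grid of ratio $1+1/q$, from below $\theta_{k+1}/2$ to above $8n\theta_2$. The grid has $O(\log^2n)$ points. Put $\Delta(\tau)=\sum_{i\ge2}(1-\gamma_i)$. By property 2, $\Delta>k-\frac12$ at the bottom of the grid. By property 1, $\Delta\le\frac12$ at the top. So there are consecutive grid points $\tau'<\tau$ with $\Delta(\tau')>k-\frac12\ge\Delta(\tau)$.

At $\tau'$ we have $\sum_{2\le i\le k}\gamma_i\le\sum_{i>k}(1-\gamma_i)\le4t_\nu(k)/\tau'$. Splitting the indices $2\le i\le k$ according to whether $\theta_i<2\tau'$ gives

$$\sum_i\gamma_i\theta_i\le t_\nu(k)+8t_\nu(k)+ne^{-q/9}\theta_2\le10\,t_\nu(k).$$

By property 3, the hypothesis of Lemma 2 holds at $\tau$ with $\sum_u\nu_ur_u\le20e^2t_\nu(k)$.

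We run Algorithm 1 $O(\log n)$ times at every grid point, discard the failed runs, and keep the set with the smallest estimated cost. By Markov's inequality, this achieves (4) with high probability.

**Running the filter.** Step 2 of Algorithm 1 needs resistances to a growing set. We obtain them by the divide-and-conquer method of [21].

A recursive call receives an interval of the sorted list and a graph on that interval plus a ground node. The ground represents all nodes accepted before the interval. The first call uses an approximate Schur complement of $G$ onto $\mathrm{supp}\,\nu$, with $a_1$ as the ground. A call does the following.

1. It recurses on an approximate Schur complement onto the first half and the ground.
2. In its own graph, it merges the newly accepted nodes into the ground.
3. It recurses on an approximate Schur complement onto the second half and the ground.

Merging terminals commutes with taking Schur complements, and both operations preserve spectral approximation. At a leaf $u$, the single edge therefore has resistance $e^{\pm O(\epsilon\log n)}\rho_u$. Taking $\epsilon=\Theta(1/\log n)$ and rescaling gives $\tilde\rho_u$. Each level of the recursion costs $\tilde O(n)$ time.

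**Computing $\varphi$.** Apply the routine above to $\mu$ and estimate the cost of its output. For any requested $k$, this gives a number $\hat t(k)\in[t_\mu(k),2C_0t_\mu(k)]$, which we store.

Let $y$ range over the powers of two in a polynomial range containing $[t_\mu(n-1),4C_0t_\mu(1)]$. For each $y$, binary search finds $k(y)$ with $\hat t(k(y))\le y$ and with either $k(y)=1$ or $\hat t(k(y)-1)>y$. Let $\varphi$ be the largest convex nonincreasing function with $\varphi(n)=0$ and $\varphi(k(y))\le y$ for all $y$.

The function $t_\mu$ meets these constraints, so $t_\mu\le\varphi$. For $k<n$, choose $y\in[2C_0t_\mu(k),4C_0t_\mu(k)]$. Then $\hat t(k')\le y$ for all $k'\ge k$, so $k(y)\le k$. Hence $\varphi(k)\le4C_0t_\mu(k)$.

**Total time and precision.** By (6), Algorithm 2 has $O(\log n)$ stages. Each stage uses (4) once and Lemma 3 $O(\log n)$ times. It also computes $\nu_j=\nu_{j-1}-LL_{A_j}^{-1}\nu_{j-1}$ with one solve. Lemma 3 takes $O(\log n)$ rounds, and each attempt at a round takes one solve and succeeds with constant probability. The total time is $\tilde O(m)$.

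Inverse polynomial accuracy in the solves suffices. The matrix $\mathcal S$ is row-stochastic and the coefficients of $g$ have absolute sum at most $3^q$, so errors grow by only a polynomial factor. Adding an inverse polynomial to each $r_u$ restores $r_u\ge X_{uu}$ at negligible cost. Errors in the test $\psi(u)>12\eta$ only change $C_1$. The computed masses have relative error $1/\mathrm{poly}(n)$ on their supports, which changes $f$, $H$ and the $\theta_i$ by a factor $1+o(1)$ over all stages. Lemma 6 completes the proof. ∎

## 5 Case studies

**Wilson's algorithm.** Let $\mu$ be the degree vector. The $\lambda_i$ are then the eigenvalues of the normalized Laplacian, and $t_\mu(1)$ is Kemeny's constant. Wilson's algorithm rooted at $S$ takes $\mathrm{Tr}((I-P_S)^{-1})=f_\mu(S)$ steps in expectation [3]. So for every $k$,

$$\sum_{i>k}\frac1{\lambda_i}\le\min_{|S|=k}\mathrm{Tr}((I-P_S)^{-1})\le\mathrm{Tr}((I-P_{S_k})^{-1})\le C\sum_{i>k}\frac1{\lambda_i}.$$

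In particular, if $\lambda_{k+1}=\Omega(1)$, the first $k$ landmarks give the $O(n)$ cost observed in [1], however small $\lambda_2,\dots,\lambda_k$ are. The ordering is computed without knowing $k$.

**Leader selection and the pseudo-inverse.** Let $\mu=\mathbf 1$. Every prefix is within a constant factor of the best set of its size, both for leader selection and for group electrical closeness.

With $\Pi=I-\mathbf 1\mathbf 1^T/n$ and $S_1=\{v\}$, the formula of [1] reads $L^\dagger=\Pi L_v^{-1}\Pi$. By (1),

$$L^\dagger=\Pi Q_{S_k}L_v^{-1}Q_{S_k}^T\Pi+\Pi L_{S_k}^{-1}\Pi .$$

The first term has rank at most $k-1$. The second is positive semidefinite with trace at most $Ct_\mu(k)$. Here $t_\mu(k)$ is the smallest nuclear-norm error of any approximation of $L^\dagger$ of rank $k-1$.

**Pivoted Cholesky factorization.** For general positive semidefinite matrices, the best $k$ pivots can lose a factor of nearly $k+1$ against the best rank-$k$ approximation [9]. For inverses of symmetric M-matrices, one pivot order loses only a constant at every rank.

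**Corollary 8.** *Let $K$ be positive definite with eigenvalues $\kappa_1\ge\dots\ge\kappa_n$, and suppose that $K^{-1}$ has nonpositive off-diagonal entries. There is a pivot order whose residuals $E_k=K-K_{:,S_k}K_{S_k,S_k}^{-1}K_{S_k,:}$ satisfy, for all $1\le k\le n$,*

$$\mathrm{Tr}\,E_k\le C\sum_{l>k}\kappa_l,\qquad\|E_k\|_2\le C\min_{0\le i<k}\frac{\sum_{l>i}\kappa_l}{k-i}.$$

*Proof.* The vector $y=K\mathbf 1$ is positive. With $Y=\mathrm{diag}(y)$, the matrix $YK^{-1}Y$ has nonpositive off-diagonal entries and positive row sums. It therefore equals $L_o$ for a connected graph with one extra node $o$. Put $\mu_u=y_u^2$ on the original nodes. For any value of $\mu_o$, interlacing gives $t_\mu(i+1)\le\sum_{l>i}\kappa_l$.

If $\mu_o$ is large enough, Theorem 1(a) with $k=1$ forces $o$ to come first. Use the rest of the ordering as the pivot order. Then $E_k$ is the restriction of $YL_{S_k\cup\{o\}}^{-1}Y$ to the original nodes. Its trace is $f_\mu(S_k\cup\{o\})$, and its norm is at most $H_\mu(S_k\cup\{o\})$. ∎

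**Complete graphs.** With unit weights and masses, $t_\mu(1)=(n-1)/n$ and every single landmark costs $2t_\mu(1)$. So $C\ge2$. Every set of $k<n$ landmarks has $H_\mu=1/k$, while $1/\lambda_{k+1}=1/n$. Thus (b) is tight here up to a constant, and it cannot be replaced by $O(1/\lambda_{k+1})$.

## 6 Further Related Work

**Column subset selection.** Selecting more than $k$ columns gives a nearly optimal rank-$k$ error for any matrix [10]. Randomly pivoted Cholesky produces nested sets, but its constant-factor guarantee also needs extra columns [11]. Fornace and Lindsey analyze greedy selection for inverse Laplacians [7]. They also bound the error of Markov chain compression by the nuclear and spectral norms of the Nyström residual [8]. The recent paper [22] studies $\sum_uR(u,S)$ for a budget given in advance.

**Multiscale orderings.** For Green's functions of elliptic operators on Euclidean domains, a geometric maximin ordering gives near-optimal low-rank approximations [23]. On graphs, repeated coarsening onto the roots of random forests has been used to construct wavelets [24]. Our hierarchy is similar in spirit, but its guarantee holds at every exact budget and needs no geometric assumption.

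## 7 Conclusion

Every connected undirected graph has one ranking of landmarks that matches the spectral lower bound on the trace, up to a constant, at every budget. The same ranking keeps all hitting times short. For polynomially bounded weights and masses, it can be found in nearly linear time. We have not optimized the constant, and its best value is open. It is also open whether non-reversible chains have an ordering that competes with the optimal set of every size.
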